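# Marginal moment matching for underreported endemic-epidemic models with arbitrary serial interval distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Surveillance systems record only a fraction of all cases of a disease. For endemic-epidemic models with geometric serial intervals, Bracher and Held showed that the reported counts share their first two moments with a fully observed model, and they deduced the direction of the resulting biases. We extend this theory to arbitrary serial interval distributions. An equivalent model exists under an explicit condition which covers all non-increasing distributions. For bounded or rapidly decaying distributions, this condition is also necessary if all time-varying reporting patterns are admitted. Without any condition on the shape of the distribution, we prove that ignoring underreporting lowers the moment-matched reproductive number and lengthens the mean serial interval. We give best possible two-sided bounds for both biases. Given the true reproductive number and the level of reporting noise, the first bias varies by less than 0.034 across all serial interval distributions. Temporal aggregation and multivariate models are also considered.

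## 1 Introduction

Many infections never enter routine surveillance, because no care is sought or no notification is made (Gibbons et al., 2014). The incomplete counts are commonly analysed with endemic-epidemic (EE) models (Held et al., 2005). Their autoregressive coefficients encode an effective reproductive number and a serial interval distribution (Bracher and Held, 2022), so it matters how missing cases distort these coefficients.

Bracher and Held (2021) answered this question for geometric serial intervals. They proved that a model with reporting probability $\pi$ is second-order equivalent to a model with any larger reporting probability, and that the parameters change monotonically along this family. Their approach draws on work on mismeasured autoregressions (Staudenmayer and Buonaccorsi, 2005). For models with one lag, related results are due to Wilting and Priesemann (2018), Bracher (2019) and Slater and Bebeziqi (2025). The last authors note that it is unclear how moment matching extends to more complex models. In continuous time, Bonnet et al. (2024) find a similar equivalence for noisy Hawkes processes with exponential kernels. Jung and Lee (2026) obtain equivalent Hawkes processes by spectral factorisation, provided the resulting kernel is non-negative, and verify this for certain common-signal models.

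Spectral factorisation also gives the only candidate for an equivalent EE model. The difficulty is to determine the signs of its coefficients and how they depend on the reporting probability. Our first contribution is an existence theorem for a nonparametric class of serial interval distributions which contains the geometric ones. We show that the statement fails without some restriction, and prove a converse for time-varying reporting.

Our second contribution concerns the biases. The monotonicity results of Bracher and Held (2021) for the reproductive number, the mean serial interval, the endemic component and the overdispersion turn out to hold for every serial interval distribution. We also find the exact extremes of the first two biases over all such distributions.

Section 2 introduces the model and states the equivalence results. Section 3 treats the biases, Section 4 gives an example and Section 5 discusses limitations. Proofs are collected in Appendices A–D.

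## 2 Methodology

### 2.1 Model definition

Let $X_t$, $t\in\mathbb Z$, be the number of cases in period $t$. We assume

$$
X_t\mid \mathbf X_{<t}\sim \operatorname{NegBin}(\lambda_t,\psi),\qquad
\lambda_t=\nu+\sum_{d\ge1}a_dX_{t-d},\qquad a_d=Rw_d. \tag{1}
$$

The conditional mean is $\lambda_t$ and the conditional variance is $\lambda_t+\psi\lambda_t^2$, where $\psi\ge0$ and $\psi=0$ is the Poisson case. Here $\nu>0$ is the endemic component, $R\in(0,1)$ is the effective reproductive number, and $w$ is any probability distribution on $\{1,2,\dots\}$. The mean serial interval $m=\sum_d dw_d$ is assumed finite in statements that involve it.

The reported counts are conditionally independent given the latent process, with

$$
\tilde X_t\mid X_t\sim\operatorname{Bin}(X_t,\pi),\qquad 0<\pi\le1 .
$$

The model of Bracher and Held (2021) has $w_d=(1-\kappa)\kappa^{d-1}$ and $R=\phi/(1-\kappa)$. Their intercept is $(1-\kappa)\nu$ in our notation.

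### 2.2 Marginal moments of the underreported process

We write $\langle F\rangle$ for the average of a function $F$ over the unit circle $|z|=1$. Spectral densities are normalised so that their Fourier coefficients are the autocovariances. Put

$$
W(z)=\sum_{d\ge1}w_dz^d,\qquad A=RW,\qquad y=|1-A|^2,\qquad y_0=(1-R)^2 .
$$

On the circle, $y$ is non-constant and $y\ge y(1)=y_0$. Let $1/(1-A)=\sum_{j\ge0}u_jz^j$ and $U=\sum_{j\ge1}u_j^2$.

A stationary solution of (1) with finite variance exists if and only if $\psi U<1$ (Appendix A.1). For geometric $w$ this is the condition of Zhu (2011). By a *stationary EE process* we mean such a solution, and we assume that $\{X_t\}$ is one. Its mean, innovation variance $v=\operatorname{Var}(X_t-\lambda_t)$ and variance are

$$
\mu=\frac{\nu}{1-R},\qquad v=\frac{\mu+\psi\mu^2}{1-\psi U}\ge\mu,\qquad \sigma^2=v(1+U), \tag{2}
$$

and its spectral density is $v/y$. Conditioning on the latent process shows that

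$$
\tilde X_t/\pi=X_t+e_t,\qquad \operatorname{Var}(e_t)=\mu(1/\pi-1), \tag{3}
$$

where $\{e_t\}$ is white noise uncorrelated with $\{X_t\}$.

### 2.3 Second-order equivalent models

Fix $\pi_Y\in(\pi,1]$. We look for a stationary EE process $\{Y_t\}$ whose reports $\{\tilde Y_t\}$, made with probability $\pi_Y$, have the same mean and autocovariances as $\{\tilde X_t\}$. We call it an *equivalent model*. Define

$$
p=\frac{\pi}{\pi_Y},\qquad c=\Big(\frac1p-1\Big)\frac{\mu}{v},\qquad g=\frac1y+c .
$$

The number $c$ measures the reporting noise which $\{Y_t\}$ has to absorb. By (3), equivalence means that $\{Y_t\}$ has mean $p\mu$ and spectral density $p^2vg$.

Let $\ell_d$ be the Fourier coefficients of $\log g$. By the Wiener–Lévy theorem they are absolutely summable. Its version for the weights $1+|d|$ gives $\sum_d|d\ell_d|<\infty$ when $m<\infty$. Set

$$
G=e^{\ell_0},\qquad B(z)=\sum_{d\ge1}b_dz^d=1-\exp\Big(-\sum_{d\ge1}\ell_dz^d\Big), \tag{4}
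$$

so that $g=G/|1-B|^2$. The *matched parameters* are the weights $b_d$ together with

$$
R_Y=B(1),\quad m_Y=\frac{B'(1)}{B(1)},\quad \nu_Y=p\mu(1-R_Y),\quad
\psi_Y=\frac{v(G-c)-\mu}{\mu^2+\sigma^2-v(G-c)} . \tag{5}
$$

At $c=0$ they equal the true parameters. The following condition will play a central role:

$$
q_d:=a_d-\sum_{j\ge1}a_ja_{j+d}\ge0\qquad\text{for all }d\ge1. \tag{6}
$$

**Theorem 1.**

(a) *For every $w$ we have $0<R_Y<1$, $\nu_Y>0$ and $\psi_Y>0$. An equivalent model exists if and only if all $b_d\ge0$. Its parameters are then unique and given by (4) and (5).*

(b) *Under (6), an equivalent model exists for all $0<\pi<\pi_Y\le1$, and its weights again satisfy (6).*

(c) *If $1<A(r)<\infty$ for some $r>1$, an equivalent model exists for all sufficiently small $\pi/\pi_Y$, whether or not (6) holds.*

(d) *If $w$ is supported on $\{1,2,3\}$ and $2a_2<a_1a_3$, no equivalent model exists when $\pi/\pi_Y<1$ is sufficiently close to one.*

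Condition (6) holds whenever $w$ is non-increasing, since then $\sum_ja_ja_{j+d}\le Ra_d$. Part (b) therefore contains the existence result of Bracher and Held (2021). The condition also holds for all models with two lags. If $w$ is log-concave, with $w_1>0$ and no gaps in its support, then $w_{j+d}/w_d$ is non-increasing in $d$. In that case (6) reduces to the single inequality

$$
w_1\ge R\sum_{j\ge1}w_jw_{j+1}. \tag{7}
$$

Part (c) covers all distributions with bounded support, as well as shifted Poisson and shifted negative binomial distributions.

We prove (b) by identifying $b$ with the ladder height distribution of a random walk. The role of monotonicity parallels that in Vigon's (2002) theory of Wiener–Hopf factors of Lévy processes.

### 2.4 Time-varying reporting probabilities

Suppose now that $X_1,\dots,X_T$ are reported with probabilities $\pi_1,\dots,\pi_T$. A *time-varying EE process* has conditional distributions $\operatorname{NegBin}(\lambda_{Y,t},\psi_{Y,t})$ with

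$$
\lambda_{Y,t}=\nu_{Y,t}+\sum_{s=1}^{t-1}b_{ts}Y_s,\qquad \nu_{Y,t}>0,\quad b_{ts}\ge0,\quad \psi_{Y,t}\ge0 .
$$

**Theorem 2.** *Assume (6). For every $T$ and all $0<\pi_t\le\pi_{Y,t}\le1$, there is a time-varying EE process whose reports, made with probabilities $\pi_{Y,t}$, have the same means and covariances as $\tilde X_1,\dots,\tilde X_T$. Conversely, if $w$ has bounded support or $w_{d+1}/w_d\to0$, this property implies (6).*

## 3 Inference

### 3.1 Direction of the biases in naïve approaches

Ignoring underreporting amounts to taking $\pi_Y=1$. By (4), the best linear predictor of $\tilde X_t$ from its past is then $\nu_Y+\sum_db_d\tilde X_{t-d}$. The matched parameters thus describe the population target of an unrestricted linear fit, even if some $b_d$ are negative. Following Bracher and Held (2021), we call their deviations from the true values *biases*.

**Theorem 3.** *For every serial interval distribution, $R_Y$ and $\nu_Y$ are strictly decreasing in $\pi_Y/\pi$, while $m_Y$ and $\psi_Y$ are strictly increasing. In particular,*

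$$
R_Y<R,\qquad \nu_Y<\nu,\qquad m_Y>m,\qquad \psi_Y>\psi .
$$

Multiplying the counts by $1/\pi$ does not change $B$. Multiplication factors therefore leave the biases in $R$ and $m$ unchanged.

### 3.2 Size of the biases

Let $\theta\in(0,R)$ solve $\theta+1/\theta=R+1/R+1/(cR)$, and define

$$
R_-=\frac{R-\theta}{1-\theta},\qquad
R_+=1-(1-R)\sqrt{\frac{1+c}{1+c(1-R)^2}} .
$$

**Theorem 4.** *For every serial interval distribution,*

$$
pR<R_-\le R_Y<R_+<R,\qquad R_+-R_-\le\frac{2-\sqrt3}{8}<0.034, \tag{8}
$$

*and*

$$
\frac{R_-(1-R_+)}{(1-R)R_+}\ \le\ \frac{m_Y}{m}\ \le\ \frac{R(1-R_-)}{(1-R)\{1+c(1-R)^2\}R_-}. \tag{9}
$$

*We have $R_Y=R_-$ if and only if $w$ is concentrated on one point. For fixed $R$ and $c$, the supremum of $R_Y$ over all $w$ is $R_+$, and the two sides of (9) are the infimum and supremum of $m_Y/m$.*

In the Poisson case $c=1/p-1$, so the bounds depend only on $R$ and the ratio of the reporting probabilities.

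### 3.3 Temporal aggregation and multivariate models

The upper bound in (8) survives temporal aggregation. Take $\pi_Y=1$ and sum (3) over blocks of $k$ periods. The block sums have spectral density $kvg(1)$ at $z=1$. Each sum contains $k$ new noise terms $e_t$ and $k$ new innovations $X_t-\lambda_t$, the latter with coefficients of at least one. These terms are uncorrelated with each other and with everything before the block. The linear prediction error variance is therefore at least $kv(1+c)$. Applying (4) to the block sums gives a matched reproductive number $R^*<1$ with $(1-R^*)^2\ge(1+c)/g(1)$. Hence $R^*\le R_+$.

Next let $X_t$ be a stationary vector of counts with finite variances. Its components are conditionally independent and follow (1), with non-negative matrices $A_d$ in place of $a_d$. Let $R<1$ be the spectral radius of $M=\sum_dA_d$, and let $V=\operatorname{diag}(v_i)$ contain the innovation variances. Stratum $i$ has mean $\mu_i$ and reporting probability $\pi_i\in(0,1)$. Define $R_+$ using $c=\min_i(1/\pi_i-1)\mu_i/v_i$. Let $B_d$ be the coefficient matrices of the best linear predictor of the reports.

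**Proposition 5.**

(a) *If $MV$ is symmetric, every eigenvalue $\beta$ of $\sum_dB_d$ satisfies $|1-\beta|\ge1-R_+$. If also all $B_d$ are non-negative, the spectral radius of $\sum_dB_d$ is at most $R_+$.*

(b) *Without symmetry, an eigenvalue can satisfy $|1-\beta|<1-R$, even with equal reporting probabilities.*

(c) *If $A_d=0$ for $d\ge2$ and some column of $M$ has two positive entries, no fully observed EE model with conditionally independent components is equivalent to the reports.*

For Poisson models, the symmetry in (a) says that the expected flows of infection between any two strata are balanced.

## 4 Example: shifted Poisson serial intervals

Let $w_d=e^{-\eta}\eta^{d-1}/(d-1)!$, which has mean $m=1+\eta$. This distribution is log-concave, and (7) becomes

$$
Re^{-\eta}I_1(2\eta)\le1,
$$

where $I_1$ is the modified Bessel function. By Theorem 2, this inequality is necessary and sufficient for equivalence under all reporting patterns. It holds for every $R<1$ when $m\le2.6$ periods. For longer serial intervals, Theorem 1(c) still gives an equivalent model if the reporting probability is constant and small.

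Now take Poisson counts with $R=0.8$, $\pi=0.1$ and $\pi_Y=1$. Then $c=9$ and $\theta\approx0.650$, and Theorem 4 gives

$$
0.429<R_Y<0.458,\qquad 2.54<m_Y/m<3.92 .
$$

These intervals are valid for every $\eta$, and for every other serial interval distribution as well.

## 5 Discussion

The existence of an equivalent EE model depends on the shape of the serial interval distribution, but the direction of the biases does not. Given $R$ and $c$, even the size of the bias in $R$ is nearly independent of that shape. In multivariate models, which Bracher and Held (2021) left open, exact matching generally requires dependence between strata within a period.

Some questions remain. With a constant reporting probability we have shown that (6) is sufficient, but not that it is necessary. The latent process is assumed stationary, so seasonal transmission is not covered. Finally, our results concern moment-matched parameters. We do not claim that a misspecified negative binomial likelihood, or a fit with a restricted lag structure, has exactly the same limit. For example, Slater and Bebeziqi (2025) show that a fit with a single lag can overestimate $\nu$.

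## Appendix A: Moments and proof of Theorem 1

### A.1 Stationarity

For a stationary solution with finite variance, the innovations $\varepsilon_t=X_t-\lambda_t$ are uncorrelated and $X_t-\mu=\sum_{j\ge0}u_j\varepsilon_{t-j}$. Thus the spectral density is $v/y$ and $\operatorname{Var}(\lambda_t)=vU$. Averaging the conditional variance gives

$$
v=\mu+\psi(\mu^2+vU). \tag{10}
$$

This implies $\psi U<1$ and (2).

Conversely, let $\psi U<1$ and define $\mu$ and $v$ by (2). Take independent unit Poisson processes $N_t$ and gamma variables $Z_t$ with mean one and variance $\psi$, where $Z_t=1$ if $\psi=0$. Run the recursion $X_t=N_t(Z_t\lambda_t)$ from an all-zero history before time $-k$. By induction the means are at most $\mu$. The innovation variances satisfy $v_t\le\mu+\psi(\mu^2+\sum_{j\ge1}u_j^2v_{t-j})$, so $v_t\le v$ by induction.

The paths increase with $k$, and their limit is stationary with finite variance. It solves (1), because $Z_t\lambda_t$ is independent of $N_t$ and hence almost surely not one of its jump times.

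### A.2 Part (a)

Since $g\le g(1)$ and $g$ is non-constant, $(1-R_Y)^2=G/g(1)<1$. Also $1-R_Y>0$ by (4). Hence $0<R_Y<1$ and $\nu_Y>0$.

Jensen's inequality gives

$$
\partial_cG=G\langle1/g\rangle>1. \tag{11}
$$

So $G-c$ increases strictly from its value one at $c=0$. The denominator of $\psi_Y$ is at least $\mu^2$, because $vG\le v\langle g\rangle=\sigma^2+cv$. It follows that $\psi_Y$ increases strictly from $\psi$.

Suppose an equivalent model has weight generating function $\hat B$ and innovation variance $v_Y$. Then $p^2vg=v_Y/|1-\hat B|^2$, and $\log(1-\hat B)$ is an absolutely convergent power series without constant term. Comparing the Fourier coefficients of the logarithms gives $\hat B=B$ and $v_Y=p^2vG$. The mean $p\mu$ determines $\nu_Y$.

With $U_Y=\langle|1-B|^{-2}\rangle-1$ and $\mu/p=\mu+cv$, we have

$$
v_Y-p\mu=p^2\{v(G-c)-\mu\},\qquad v_YU_Y=p^2\{\sigma^2-v(G-c)\}.
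$$

Thus equation (10) for $\{Y_t\}$ is equivalent to the formula for $\psi_Y$ in (5).

Conversely, let all $b_d\ge0$. The matched parameters satisfy (10) with $v_Y=p^2vG$, so $\psi_YU_Y<1$. By A.1 they define a stationary EE process with mean $p\mu$ and spectral density $p^2vg$.

### A.3 Part (b)

We use the Spitzer–Baxter identity (Feller, 1971, Section XVIII.3). Let $S$ be a Fourier series with non-negative coefficients and $S(1)<1$. Regard it as the step distribution of a random walk which is killed with probability $1-S(1)$ at each step. Let $H$ be the defective generating function of the first strictly positive position reached from zero. The identity states that $-\log(1-H)$ is the part of $\sum_{n\ge1}S^n/n$ with positive powers of $z$.

Expanding $|1-A|^2$ gives

$$
y=q_0-Q,\qquad q_0=1+\sum_{d\ge1}a_d^2,\qquad Q=\sum_{d\ge1}q_d(z^d+z^{-d}). \tag{12}
$$

Under (6), $Q$ has non-negative coefficients, and $Q(1)=q_0-y_0<q_0$. Therefore

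$$
S:=\frac1{1+cy}=\sum_{n\ge0}\frac{(cQ)^n}{(1+cq_0)^{n+1}}
$$

has non-negative coefficients and $S(1)<1$. Since $g=c/(1-S)$, we have $\log g=\log c+\sum_{n\ge1}S^n/n$. Comparison with (4) gives $B=H$, so all $b_d\ge0$.

Finally, the non-constant Fourier coefficients of $|1-B|^2=G(1-S)/c$ are non-positive. This is (6) for $b$.

### A.4 Part (c)

We may assume that the support of $w$ has greatest common divisor one, since replacing $A(z)$ by $A(z^k)$ replaces $B(z)$ by $B(z^k)$. Let $z_0>1$ solve $A(z_0)=1$. By the triangle inequality, $z_0$ is the only zero of $1-A$ in $|z|\le z_0$. It is simple because $A'(z_0)>0$. Decrease $r>z_0$ so that $1-A$ is analytic near $|z|\le r$ and has no other zero there.

Extend $y$ to the annulus $1/r\le|z|\le r$ as $\{1-A(z)\}\{1-A(1/z)\}$. Its only zeros are $z_0^{\pm1}$, and $y'(z_0)<0$. Put $\epsilon=1/c$, which tends to zero with $p$. For small $\epsilon$, Rouché's theorem and the implicit function theorem show that $y+\epsilon$ has exactly two zeros $z_\epsilon^{\pm1}$ in the annulus. They are real, and

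$$
z_\epsilon=z_0+\epsilon/|y'(z_0)|+O(\epsilon^2).
$$

The function

$$
\Theta(z)=\Big(1+\frac{\epsilon}{y(z)}\Big)\frac{(1-z/z_0)\{1-1/(zz_0)\}}{(1-z/z_\epsilon)\{1-1/(zz_\epsilon)\}}
$$

is analytic on the annulus. It equals $1+O(\epsilon)$ on the boundary, and hence throughout. Fix $r_1\in(z_0,r)$, and let $J$ be the positive-power part of the Laurent series of $\log\Theta$. Cauchy's estimates give $J=O(\epsilon)$ on $|z|\le r_1$. As $g=c(1+\epsilon/y)$, equation (4) yields

$$
1-B(z)=\frac{1-z/z_0}{1-z/z_\epsilon}\,e^{-J(z)} .
$$

This continuation of $B$ is $O(\epsilon)$ on $|z|=r_1$. By the residue theorem, uniformly in $d\ge1$,

$$
b_d=(z_\epsilon/z_0-1)\,e^{-J(z_\epsilon)}z_\epsilon^{-d}+O(\epsilon r_1^{-d}).
$$

The coefficient of $z_\epsilon^{-d}$ is asymptotic to a positive multiple of $\epsilon$. Hence there is a $d_0$ such that $b_d>0$ for all $d\ge d_0$ and all small $\epsilon$.

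For each of the finitely many $d<d_0$, (4) shows that $b_d/\epsilon$ tends to the $d$th Fourier coefficient of $1/y$. This coefficient is $\sum_ju_ju_{j+d}$. It is positive, because $u_j>0$ for all large $j$.

### A.5 Part (d)

At $c=0$ we have $\partial_c\log g=y$. Equations (4) and (12) then give $\partial_cB=-(1-A)\sum_{d\ge1}q_dz^d$. With three lags, $q_2=a_2-a_1a_3$, $q_3=a_3$ and $q_d=0$ for $d>3$. Hence

$$
b_5=c\,a_3(2a_2-a_1a_3)+O(c^2),
$$

which is negative for small $c>0$. Part (a) completes the proof. ∎

## Appendix B: Proof of Theorem 2

Put $p_t=\pi_t/\pi_{Y,t}$ and $D=\operatorname{diag}\{\mu(1/p_t-1)\}$, and let $\Gamma$ be the covariance matrix of the latent counts. As in (3), equivalence means that the variables $Y_t/p_t$ have means $\mu$ and covariance matrix $\Gamma+D$.

If $\delta\ge0$ is added to the $i$th diagonal entry of a covariance matrix, its inverse $K$ changes to

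$$
K'_{jl}=K_{jl}-\frac{\delta K_{ji}K_{il}}{1+\delta K_{ii}} . \tag{13}
$$

**Sufficiency.** We use standard arguments for potential matrices (Dellacherie et al., 2014). Restrict all matrices to $\{1,\dots,t\}$. By (12), $v/y=(v/q_0)\sum_{n\ge0}(Q/q_0)^n$. The autocovariances are thus $v/q_0$ times the expected visit counts of a killed random walk. Recording only its visits to $\{1,\dots,t\}$ gives $\Gamma=(v/q_0)(I-P)^{-1}$, where $P$ is non-negative with row sums at most $Q(1)/q_0<1$.

So $\Gamma^{-1}$ has non-positive off-diagonal entries and positive row sums. The update (13) preserves both properties. It rescales row and column $i$ by a positive factor, it cannot increase any other off-diagonal entry, and it cannot decrease any other row sum. Hence $K=(\Gamma+D)^{-1}$ has both properties.

Under $\Gamma+D$, the regression of coordinate $t$ on the earlier ones has coefficients $\beta_{ts}=-K_{ts}/K_{tt}\ge0$, with $\sum_{s<t}\beta_{ts}<1$. Its residual variance satisfies $1/K_{tt}\ge v+D_{tt}\ge\mu/p_t$, since the innovation and the noise at time $t$ cannot be predicted. Define recursively

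$$
b_{ts}=\frac{p_t}{p_s}\beta_{ts},\qquad
\nu_{Y,t}=p_t\mu\Big(1-\sum_{s<t}\beta_{ts}\Big),\qquad
\psi_{Y,t}=\frac{p_t^2/K_{tt}-p_t\mu}{\mathbb E(\lambda_{Y,t}^2)} .
$$

These parameters are admissible. They give $Y_t/p_t$ the required mean, regression coefficients and residual variance. Induction on $t$ proves the claim.

**Necessity.** Suppose $q_k<0$. Index time backwards, so that $i$ stands for period $T-i$. The covariance operator of the infinite past has the bounded inverse $K=L^\top L/v$, where $L$ is the triangular Toeplitz operator with entries $1,-a_1,-a_2,\dots$. For $j,n\ge1$,

$$
vK_{0j}=-a_j,\qquad vK_{nn}<2,\qquad vK_{n,n+k}=-a_k+\sum_{j=1}^na_ja_{j+k}.
$$

For a bounded positive operator with bounded inverse, the inverses of the finite sections converge entrywise to the inverse. So $\Gamma^{-1}\to K$ entrywise as $T\to\infty$.

Take all $\pi_{Y,t}=1$, and let reporting be complete except at index $n$, where we choose $D_{nn}=v$. By (13), the $(0,n+k)$ entry of $v(\Gamma+D)^{-1}$ converges to

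$$
-a_{n+k}+a_n\,\frac{vK_{n,n+k}}{1+vK_{nn}} . \tag{14}
$$

If $w$ has bounded support, let $n$ be its largest support point. Then $a_{n+k}=0$ and $vK_{n,n+k}=-q_k$, so (14) is positive. If $w_{d+1}/w_d\to0$, then $a_{n+k}/a_n\to0$ and $vK_{n,n+k}\to-q_k$, so (14) is positive for large $n$.

In both cases a regression coefficient is negative for large $T$. The weights of a time-varying EE process are its regression coefficients, so no such process has the required moments. ∎

## Appendix C: Proofs of Theorems 3 and 4

### C.1 Monotonicity of $R_Y$, $\nu_Y$ and $\psi_Y$

Since $c$ increases with $\pi_Y/\pi$, we differentiate with respect to $c$. The claim for $\psi_Y$ was proved in A.2. Define

$$
h_c(x)=\log\frac{x(1+cy_0)}{y_0(1+cx)}\quad(x\ge y_0),\qquad h=h_c(y)=\log\frac{g(1)}{g}\ge0,
$$

and put $s=1/(1-R_Y)>1$. Then

$$
s^2=e^{\langle h\rangle},\qquad \partial_ch=-\frac{e^h-1}{g(1)} . \tag{15}
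$$

As $h$ is not identically zero, $R_Y$ decreases strictly.

Next, $\nu_Y=\mu(1+cv/\mu)^{-1}\{G/g(1)\}^{1/2}$. Using Jensen's inequality, $\langle y\rangle=q_0<2$ and $\mu\le v$, we obtain

$$
\partial_c\log\nu_Y=\frac12\Big\langle\frac{y}{1+cy}\Big\rangle-\frac1{2g(1)}-\frac1{c+\mu/v}
<\frac1{1+2c}-\frac1{1+c}\le0 .
$$

### C.2 Bounds on $R_Y$

The following is an instance of Littlewood's (1925) subordination argument. The function

$$
\Phi(\zeta)=\log(1+c|1-R\zeta|^2)
$$

has Laplacian $4cR^2/(1+c|1-R\zeta|^2)^2>0$. Put $G_1=cR/\theta$, so that $G_1(1+\theta^2)=1+c+cR^2$. On the unit circle, $\Phi$ then agrees with the harmonic function

$$
\Psi(\zeta)=\log G_1+\log|1-\theta\zeta|^2 .
$$

By the maximum principle, $\Phi<\Psi$ in the open disc.

For $0<x<1$ we have $\langle\log|1-xW|^2\rangle=0$, because $|W|\le1$ and $W(0)=0$. Therefore

$$
\log G=\langle\Phi(W)\rangle\le\langle\Psi(W)\rangle=\log G_1. \tag{16}
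$$

Equality holds exactly when $|W|=1$ on the circle. This is equivalent to $\sum_dw_d^2=1$, that is, to $w$ being a point mass.

Together with (11) we obtain $1+c<G\le G_1$. Since $(1-R_Y)^2=Gy_0/(1+cy_0)$ and $1+cy_0=G_1(1-\theta)^2$, this says $R_-\le R_Y<R_+$. The inequality $R_+<R$ follows from $y_0<1$. From $\theta=cR/G_1<cR/(1+c)$ and $c\le1/p-1$, we get $R_->R-\theta>R/(1+c)\ge pR$.

Moreover,

$$
\frac{(1-R_+)^2}{(1-R_-)^2}=\frac{1+c}{G_1}=1-\theta(1-\theta)R_-\ge1-\frac{R_-}4 . \tag{17}
$$

By convexity, $1-\sqrt{1-x/4}\le(1-\sqrt3/2)x$ on $[0,1]$. Hence

$$
R_+-R_-\le(1-\sqrt3/2)R_-(1-R_-)\le(2-\sqrt3)/8,
$$

which completes the proof of (8).

### C.3 Monotonicity of $m_Y$

Write $\langle F\rangle_*=\langle F/|1-z|^2\rangle$. Suppose $F$ has real Fourier coefficients $F_d=F_{-d}$ with $\sum_d|dF_d|<\infty$. Then $F(1)-F=\sum_{d\ge1}F_d|1-z^d|^2$. Since $\langle|1-z^d|^2\rangle_*=d$,

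$$
\langle F(1)-F\rangle_*=\sum_{d\ge1}dF_d, \tag{18}
$$

and the integral converges absolutely. Applying (18) to $\log g$, to $-\log|1-xW|^2$ with $0<x<1$, and to $-y$ gives

$$
\langle h\rangle_*=m_Y(s-1),\qquad
\Big\langle\log\frac{|1-xW|^2}{(1-x)^2}\Big\rangle_*=\frac{mx}{1-x},\qquad
\langle y-y_0\rangle_*=\sum_{d\ge1}dq_d\le mR. \tag{19}
$$

Let $\bar s=1/(1-R_+)$, so that $\bar s^2=e^{h_c(1)}$, and put

$$
\alpha_c=\frac{e^{h_c(1)}-1}{h_c(1)}=\int_0^1\bar s^{\,2x}\,dx .
$$

**Lemma 6.** *For $c>0$ we have $\langle e^h-1\rangle_*\le\alpha_c\langle h\rangle_*$.*

*Proof.* For $c\ge0$ let $\chi_c=e^{h_c}-1-\alpha_ch_c$. We must show $\langle\chi_c(y)\rangle_*\le0$.

First take $c=0$. Then $\bar s=1/(1-R)$, and the integral formula gives $1/(1-R)\le\alpha_0<1/y_0$. By (19),

$$
\langle\chi_0(y)\rangle_*\le\frac{mR}{(1-R)^2}-\alpha_0\frac{mR}{1-R}\le0 .
$$

For $c>0$ it therefore suffices to find $\Lambda>0$ such that $\Delta=\Lambda\chi_0-\chi_c\ge0$ on $[y_0,\infty)$.

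Each $\chi_c$ vanishes at $y_0$ and at $1$, and $\chi_c'(1)=(\bar s^2-\alpha_c)h_c'(1)>0$. Choose $\Lambda=\chi_c'(1)/\chi_0'(1)$. Then $\Delta(y_0)=\Delta(1)=\Delta'(1)=0$. By Rolle's theorem, $\Delta'(x_1)=0$ for some $x_1\in(y_0,1)$. Differentiation gives

$$
x(1+cx)^2\Delta'(x)=\frac{\Lambda}{y_0}(x-\alpha_0y_0)(1+cx)^2-\frac{1+cy_0}{y_0}\,x+\alpha_c(1+cx).
$$

This cubic has a positive leading coefficient, and its roots sum to $\alpha_0y_0-2/c<1$. Two of the roots are $x_1$ and $1$, so the third is negative. Thus $\Delta$ increases on $(y_0,x_1)$, decreases on $(x_1,1)$ and increases on $(1,\infty)$. As it vanishes at $y_0$ and $1$, it is non-negative. ∎

We now differentiate $m_Y=\langle h\rangle_*/(s-1)$ using (15). Differentiation under the integral is justified by $0\le e^h-1\le y/y_0-1$ and (19). Jensen's inequality gives $\langle e^h\rangle\ge s^2$, so Lemma 6 yields

$$
g(1)\,\partial_c\log m_Y=\frac{s\langle e^h-1\rangle}{2(s-1)}-\frac{\langle e^h-1\rangle_*}{\langle h\rangle_*}\ge\frac{s(s+1)}2-\alpha_c .
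$$

By (17) and $R_-\le R_Y<R_+$,

$$
1<\frac{\bar s^2}{s^2}\le\frac1{1-R_Y/4}=\frac{4s}{3s+1}.
$$

The trapezoidal rule with two panels bounds the integral of a convex function from above. Hence

$$
\alpha_c\le\frac{(1+\bar s)^2}4\le\frac{\bar s^2}{s^2}\cdot\frac{(1+s)^2}{4}\le\frac{s(1+s)^2}{3s+1}<\frac{s(s+1)}2,
$$

where the last step uses $s>1$. So $m_Y$ increases strictly, which completes the proof of Theorem 3. ∎

### C.4 Bounds on $m_Y$ and sharpness

We have $h=\log(y/y_0)-\{\Phi(W)-\Phi(1)\}$ and

$$
\frac{cy_0}{1+cy_0}\log\frac y{y_0}\ \le\ \Phi(W)-\Phi(1)\ \le\ \Psi(W)-\Psi(1). \tag{20}
$$

The left inequality is concavity of the logarithm, and the right one comes from C.2. Integrating by means of (19) gives

$$
\frac{R_-}{1-R}=\frac R{1-R}-\frac\theta{1-\theta}\ \le\ \frac{\langle h\rangle_*}{m}\ \le\ \frac{R}{(1-R)(1+cy_0)} . \tag{21}
$$

Since $m_Y=\langle h\rangle_*(1-R_Y)/R_Y$, inequality (9) follows from (8) and (21).

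For sharpness we use two sequences of distributions. All implied constants below depend only on $R$ and $c$.

First let $w$ be uniform on $\{n^2+1,\dots,n^2+n\}$. Then $\langle|W|^2\rangle=1/n$, so $\log G=\langle\Phi(W)\rangle\to\log(1+c)$ and $R_Y\to R_+$. The function $\Psi-\Phi$ is smooth on the closed disc and vanishes on its boundary. The gap on the right of (20) is thus $O(1-|W|^2)$. By (18),

$$
\langle1-|W|^2\rangle_*=\sum_{d\ge1}d\sum_jw_jw_{j+d}\le n=o(m).
$$

So the lower bounds in (21) and (9) are attained in the limit.

Second, let $W=(1-n^{-1/2})z+n^{-1/2}z^n$. Then $W\to z$ uniformly, so $G\to G_1$ and $R_Y\to R_-$. By Taylor's theorem, the gap on the left of (20) is $O\{(y-y_0)^2\}=O(|1-W|^2)$. Here $m\to\infty$, whereas

$$
\langle|1-W|^2\rangle_*=\sum_{k\ge0}\Big(\sum_{d>k}w_d\Big)^2\le2 .
$$

So the upper bounds in (21) and (9) are attained in the limit. This completes the proof of Theorem 4. ∎

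## Appendix D: Proof of Proposition 5

Divide the reports in stratum $i$ by $\pi_i$. This transforms the $B_d$ by a positive diagonal similarity, which affects none of the claims. With $A=\sum_dA_dz^d$ and $D=\operatorname{diag}\{\mu_i(1/\pi_i-1)\}$, the spectral density becomes

$$
F=(I-A)^{-1}V(I-A)^{-*}+D .
$$

It is positive definite and has absolutely summable coefficients. By the factorisation theorem of Gohberg and Krein (1958), $F=(I-B)^{-1}\Omega(I-B)^{-*}$, where $B=\sum_{d\ge1}B_dz^d$ converges absolutely and $\det(I-B)$ has no zero in the closed disc. Here $\Omega$ is the covariance matrix of the prediction error. As in Section 3.3, $\Omega\succeq V+D$.

(a) The matrix $V^{-1/2}MV^{1/2}$ is symmetric with spectral radius $R$, so $F(1)\preceq V/y_0+D$. Let $x\ne0$ satisfy $x^*B(1)=\beta x^*$. Since $D\succeq cV$,

$$
|1-\beta|^2=\frac{x^*\Omega x}{x^*F(1)x}\ge\frac{x^*(V+D)x}{x^*(V/y_0+D)x}\ge\frac{1+c}{1/y_0+c}=(1-R_+)^2 .
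$$

If all $B_d$ are non-negative, the spectral radius of $B(r)$ is an eigenvalue for each $r\in[0,1]$. It is continuous in $r$, starts at zero and never equals one. At $r=1$ it is therefore below one, and hence at most $R_+$.

(b) Take Poisson counts with $\lambda_{1t}=\nu_1$ and $\lambda_{2t}=\nu_2+(X_{1,t-1}+X_{1,t-2})/2$, so that $R=0$. Then

$$
\det F=(v_1+D_{11})(v_2+D_{22})+v_1D_{11}|1+z|^2/4 .
$$

This function has its unique maximum at $z=1$. Hence $\det\Omega=\exp\langle\log\det F\rangle<\det F(1)$, which gives $|\det\{I-B(1)\}|<1$. Some eigenvalue therefore satisfies $|1-\beta|<1=1-R$.

(c) The error in predicting $X_t$ linearly from past reports has covariance matrix $P=\Omega-D$. It satisfies the stationary Kalman equation

$$
P=V+M(P^{-1}+D^{-1})^{-1}M^\top .
$$

An equivalent model with conditionally independent components would make $\Omega$, and hence $P$, diagonal. The right-hand side would then have a positive off-diagonal entry, a contradiction. ∎
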